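\documentclass[english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Ci}{\mathcal{C}^{\mathrm{inf}}}

\begin{document}

\title{The Exact Worst-Case Cost of an Unknown Conference Capacity in the Broadcast Channel with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a two-user discrete memoryless broadcast channel with degraded message sets. The decoder that recovers all messages can help the other decoder over a link whose capacity takes one of $k$ values. We ask how much the capacity region grows if the encoder is told the value, the decoding requirements being unchanged. For every channel and every $k$ it grows by a factor of at most $9/8$. This factor is best possible, already for a link that is either present or absent. We also find the largest fraction $\lambda$ of the common rates that can be guaranteed together with a fraction $\tau\ge 8/9$ of the total rate. It is given by $\lambda^{1/3}=(1-\lambda)^{1/3}+(1-\tau)^{1/3}$ for $k=2$, and for every $k\ge2$ as long as $\tau\le34/35$. At $\tau=1$ it equals $1/k$. With no bound on $k$ it is asymptotic to $\ln\ln(1/\delta)/\ln(1/\delta)$ as $\delta=1-\tau\to0$.
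\end{abstract}

\section{Introduction}

An encoder that does not know how much cooperation will be available must use one codebook for all possibilities. Capacity theorems for unreliable cooperation describe the best such codebook, but they do not say how much is lost by not knowing. That loss is also the most that a designer can gain by reporting the state of the link to the encoder.

The broadcast channel (BC) with degraded message sets was solved by K\"orner and Marton \cite{KM}. Cooperating decoders were studied in \cite{DS,LV}, and with degraded message sets in \cite{St15}. A conference link that may be absent was introduced for the physically degraded BC in \cite{St14,HS}, where a numerical example in \cite{HS} displays the rate given up by a robust code. Itzhak and Steinberg \cite{IS17} found the capacity region of the general BC with degraded message sets and such a link, and their journal paper \cite{IS21} also treats a link with $k$ possible capacities. Time sharing shows that the region of \cite{IS17} contains half of the region of an informed encoder. We know of no better bound that holds for all channels.

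Here we determine the worst case exactly. The correct fraction is $8/9$, and it does not decrease with the number of link states. We then find how the guarantee changes when the total rate is protected at the expense of the common rates. The number of states is irrelevant as long as at least $1/35$ of the total rate may be given up, and it is decisive when none may be. The question is in the spirit of competitive analysis of point-to-point compound channels \cite{LS}, and of bounds on the rate loss in successive refinement \cite{LB}. Our examples are sums of broadcast channels, a construction studied in \cite{EG80}. The direct part uses the greedy solution of the fractional knapsack problem \cite{Da} and an iteration of Dinkelbach's type \cite{Di}. Section II contains the definitions, Section III the results, and Section IV the proofs.

\section{System Model and Definitions}

Let $p(y_1,y_2|x)$ be a discrete memoryless BC (DM-BC) with finite alphabets, and let $0\le c_1<\dots<c_k$. In \emph{state} $j$, the link from decoder 1 to decoder 2 has capacity $c_j$. Rates are in bits, $\log$ is to base 2, and $z^+=\max\{z,0\}$.

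\textbf{Definition 1.} There are $k$ common messages $M_{0,1},\dots,M_{0,k}$ and a private message $M_1$, independent and uniform, with rates $R_{0,1},\dots,R_{0,k},R_1$. A code of length $n$ consists of
\begin{itemize}
\item an encoder $f$, which maps the messages to $\mathcal X^n$;
\item a decoder $g_1$, which estimates all messages from $Y_1^n$;
\item for each state $j$, a conference mapping $\phi_j$ on $\mathcal Y_1^n$, and a decoder $g_{2,j}$, which estimates $M_{0,1},\dots,M_{0,j}$ from $(Y_2^n,\phi_j(Y_1^n))$.
\end{itemize}
A rate vector is achievable if, for all $\epsilon,\gamma>0$ and all large $n$, some code has message rates within $\gamma$ of it and has, in every state $j$, conference rate at most $c_j+\gamma$ and average error probability at most $\epsilon$. The capacity region $\Cr$ is the closure of the set of achievable vectors.

We write rate vectors in the cumulative form $(\mathbf S,T)$, where
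\[
S_j=R_{0,1}+\dots+R_{0,j},\qquad T=S_k+R_1 .
\]
Thus $0\le S_1\le\dots\le S_k\le T$ always. The model of \cite{IS17} is the case $k=2$, $(c_1,c_2)=(0,C_1)$, with $S_1=R_0$, $S_2=R_0+R_0'$ and $T=R_0+R_0'+R_1$.

\textbf{Definition 2.} The \emph{informed region} $\Ci$ is defined in the same way, except that $f$ and $g_1$ may also depend on $j$.

An informed encoder uses a separate code in each state. Hence $(\mathbf S,T)\in\Ci$ if and only if, for every $j$, the pair $(S_j,T)$ lies in the capacity region for a reliable link of capacity $c_j$.

\textbf{Definition 3.} For $0\le\tau\le1$, let $\lambda_k(\tau)$ be the largest $\lambda\in[0,\tau]$ such that
\[
(\mathbf S,T)\in\Ci\ \Longrightarrow\ (\lambda\mathbf S,\tau T)\in\Cr
\]
for every DM-BC and every link with $k$ states.

Adding a last state with $S_{k+1}=S_k$ shows that $\lambda_{k+1}(\tau)\le\lambda_k(\tau)$.

\section{The Cost of Unreliable Conference}

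We use the capacity region in the following form. It is due to \cite{St15} for $k=1$, to \cite[Theorem 1]{IS17} for a link that may be absent, and to \cite{IS21} for $k$ states. Part E of Section IV recalls the proof.

\begin{lem}\label{lem:cap}
$\Cr$ is the set of rate vectors that satisfy, for $1\le j\le k$,
\begin{subequations}\label{eq:cap}
\begin{align}
S_j&\le I(U_j;Y_2)+c_j\label{eq:cap1}\\
T&\le I(U_j;Y_2)+c_j+I(X;Y_1|U_j)\label{eq:cap2}\\
T&\le I(X;Y_1)\label{eq:cap3}
\end{align}
\end{subequations}
for some $p(u_1,\dots,u_k,x)p(y_1,y_2|x)$ in which $U_j$ is a function of $U_{j+1}$ for each $j<k$.
\end{lem}

Our main result compares this region with the informed one.

\begin{thm}\label{thm:main}
For every DM-BC, every $k$ and all $c_1,\dots,c_k$,
\[
\tfrac89\,\Ci\subseteq\Cr\subseteq\Ci .
\]
For every $\lambda>8/9$ there is a physically degraded BC, with $k=2$ and $c_1=0$, for which $\lambda\,\Ci\not\subseteq\Cr$.
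\end{thm}

\textbf{Example.} Let $X=(J,Z)$, where $J\in\{1,2\}$ and $Z$ is a string of $4m$ bits, and let $Y_1=X$. Decoder 2 always sees $J$. If $J=1$ it also sees the first $m$ bits of $Z$. If $J=2$ it sees all of $Z$ or an erasure, each with probability $1/2$. The link is absent or has capacity $2m$.

An informed encoder achieves $(R_0,R_0',R_1)=(m,3m,0)$, by using $J=1$ when the link is absent and $J=2$ when it is present. For this triple $3R_0+2R_0'+R_1=9m$. We show in Part B of Section IV that every triple in $\Cr$ satisfies
\begin{equation}\label{eq:ex}
3R_0+2R_0'+R_1\le 8m+3 .
\end{equation}

Theorem \ref{thm:main} is one point of a trade-off curve. For $8/9\le\tau<1$, define $t\ge1$ and $\lambda^*(\tau)$ by
\begin{equation}\label{eq:param}
1-\tau=\frac{1}{(1+t)^3+t^3},\quad \lambda^*(\tau)=\frac{(1+t)^3}{(1+t)^3+t^3}.
\end{equation}
Equivalently, $\lambda^*(\tau)$ is the root of
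\[
\lambda^{1/3}=(1-\lambda)^{1/3}+(1-\tau)^{1/3}.
\]
The values $t=1$ and $t=2$ give $(\tau,\lambda^*)=(\frac89,\frac89)$ and $(\frac{34}{35},\frac{27}{35})$.

\begin{thm}\label{thm:curve}
Let $8/9\le\tau<1$ and $k\ge2$. Then $\lambda_k(\tau)\le\lambda^*(\tau)$. Equality holds if $k=2$, and it holds for every $k\ge2$ if $\tau\le34/35$.
\end{thm}

Since $\lambda^*(\tau)>1/2$, the next theorem shows that some restriction on $\tau$ is needed in the last statement.

\begin{thm}\label{thm:end}
For every $k$, $\lambda_k(1)=1/k$. Moreover, as $\delta\to0$,
\[
\inf_k\lambda_k(1-\delta)=(1+o(1))\,\frac{\ln\ln(1/\delta)}{\ln(1/\delta)} .
\]
\end{thm}

We do not determine $\lambda_k(\tau)$ exactly when $k\ge3$ and $34/35<\tau<1$.

\emph{Outline of the proof:} We reduce the worst case over all channels to a system of linear inequalities in a time-sharing distribution $\pi$ on the states. If the system is solvable, the informed input distributions can be combined into one layered code. If it is not, a sum of erasure channels defeats every code. The converse parts exhibit unsolvable systems. The direct part constructs $\pi$ on a chain of selected states, and bounds its mass by a telescoping sum that does not depend on the length of the chain.

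\emph{Remark.} In Definition 2, as in \cite{IS17}, decoder 1 recovers all messages in every state. This matters. Suppose that $k=2$, $c_1=0$, and that the informed encoder may discard the message of rate $R_0'$ when the link is absent. Then time sharing still gives the factor $1/2$, and this is best possible. Indeed, let the encoder choose in each channel use between $m$ bits seen by both decoders and $m^2$ bits seen by decoder 1 only, and let $C_1=m^2$. The triple $(m,m^2-m,0)$ is then achievable when informed. If the first choice has probability $q$, a multiple $\lambda$ of this triple in $\Cr$ must satisfy $\lambda m\le qm+1$ and $\lambda m^2\le qm+(1-q)m^2+1$. Hence $2\lambda\le1+O(1/m)$.

\section{Proofs}

\subsection{Reduction to Linear Inequalities}

Given rate vectors $(\mathbf S,T)$ and $(\mathbf S',T')$, consider the following condition on a probability vector $\pi=(\pi_1,\dots,\pi_k)$: for all $j$ and all $\eta\ge1$,
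\begin{equation}\label{eq:star}
S_j'-\eta c_j\le\sum_i\pi_i(S_i-\eta c_i)^++(\eta-1)(T-T').
\end{equation}

\begin{lem}\label{lem:suff}
For any DM-BC, if $(\mathbf S,T)\in\Ci$, $T'\le T$, and some $\pi$ satisfies \eqref{eq:star}, then $(\mathbf S',T')\in\Cr$.
\end{lem}

\begin{IEEEproof}
By Lemma \ref{lem:cap} with one state, for each $i$ there is a distribution $p_i(u,x)$ under which
\begin{align*}
I(U;Y_2)&\ge S_i-c_i,\qquad I(X;Y_1)\ge T,\\
I(U;Y_2)&+I(X;Y_1|U)\ge T-c_i .
\end{align*}
Take numbers $0\le\pi_{i1}\le\dots\le\pi_{ik}\le\pi_i$, to be chosen below. Let $Q\sim\pi$, and let $L\in\{1,\dots,k+1\}$ satisfy $\Pr\{Q=i,L\le j\}=\pi_{ij}$ for $j\le k$. Given $Q=i$, draw $(U,X)\sim p_i$ independently of $L$. Put $U_j=(Q,L,U)$ if $L\le j$, and $U_j=(Q,L)$ otherwise. Then $U_j$ is a function of $U_{j+1}$. Conditioning on $(Q,L)$ gives $I(X;Y_1)\ge T$ and
\begin{align*}
I(U_j;Y_2)&\ge\sum_i\pi_{ij}(S_i-c_i),\\
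I(U_j;Y_2)+I(X;Y_1|U_j)&\ge T-\sum_i\pi_{ij}c_i .
\end{align*}
Put $\beta_j=c_j+T-T'$. By Lemma \ref{lem:cap} it suffices to arrange that
\begin{equation}\label{eq:knap}
\sum_i\pi_{ij}c_i\le\beta_j,\qquad\sum_i\pi_{ij}(S_i-c_i)\ge S_j'-c_j .
\end{equation}

List the indices with $S_i>c_i$ in nonincreasing order of $S_i/c_i$, with those having $c_i=0$ first. For each $j$, start from zero and raise the $\pi_{ij}$ to $\pi_i$ in this order. Stop when a further increase would violate the first inequality in \eqref{eq:knap}. Since $\beta_j$ increases with $j$, the $\pi_{ij}$ are nondecreasing in $j$.

Suppose the process stops at an index whose ratio is $\eta$. Then $\sum_i\pi_{ij}c_i=\beta_j$. Also $\pi_{ij}=\pi_i$ when $S_i>\eta c_i$, and $\pi_{ij}=0$ when $S_i<\eta c_i$. Therefore
\[
\sum_i\pi_{ij}(S_i-c_i)=\sum_i\pi_i(S_i-\eta c_i)^++(\eta-1)\beta_j .
\]
If the process exhausts the list, this identity holds with $\eta=1$. In both cases the right side is at least $S_j'-c_j$, by \eqref{eq:star}.
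\end{IEEEproof}

We now construct channels on which \eqref{eq:star} is nearly necessary. Let $(\mathbf S,T)$ be a vector of positive integers, with $c_i\le S_i$ for all $i$. The input is $X=(J,Z)\in\{1,\dots,k\}\times\{0,1\}^T$, and $Y_1=X$. The output $Y_2$ consists of $J$ and the first $S_J$ bits of $Z$, the latter being replaced by a single erasure symbol with probability $c_J/S_J$. This channel is physically degraded.

\begin{lem}\label{lem:nec}
For this channel $(\mathbf S,T)\in\Ci$. If $(\mathbf S',T')\in\Cr$, then some $\pi$ satisfies \eqref{eq:star}, for all $j$ and $\eta\ge1$, with $\eta\log k$ added to the right side.
\end{lem}

\begin{IEEEproof}
In state $j$ take $J=j$, $Z$ uniform, and $U$ equal to the first $S_j$ bits of $Z$. Then $I(U;Y_2)=S_j-c_j$, $I(X;Y_1|U)=T-S_j$ and $I(X;Y_1)=T$. This proves the first claim.

For the second, take the distribution that Lemma \ref{lem:cap} provides for $(\mathbf S',T')$, and let $\pi$ be the law of $J$. Fix $j$, and put
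\[
u_i=I(U_j;Z_1,\dots,Z_{S_i}|J=i)\in[0,S_i].
\]
Then
\begin{align*}
I(U_j;Y_2)&=I(U_j;J)+\sum_i\pi_i(1-c_i/S_i)u_i,\\
I(X;Y_1|U_j)&\le H(J|U_j)+T-\sum_i\pi_iu_i .
\end{align*}
So \eqref{eq:cap1} and \eqref{eq:cap2} give
\begin{align*}
S_j'-c_j&\le\log k+\sum_i\pi_i(1-c_i/S_i)u_i,\\
T'-c_j&\le\log k+T-\sum_i\pi_i(c_i/S_i)u_i .
\end{align*}
Add $\eta-1$ times the second line to the first, and use $(1-\eta c_i/S_i)u_i\le(S_i-\eta c_i)^+$.
\end{IEEEproof}

Scaling removes the term $\eta\log k$. Let $S_i>0$ and $c_i\le S_i$ be rational, with $T=1$. Multiply all parameters by a large common denominator $m$, apply Lemma \ref{lem:nec}, divide by $m$, and let $m\to\infty$ along a subsequence on which $\pi$ converges. We find that for $\lambda=\lambda_k(1-\delta)$ some $\pi$ satisfies
\begin{equation}\label{eq:nec}
\lambda S_j-\eta c_j\le\sum_i\pi_i(S_i-\eta c_i)^++\delta(\eta-1)
\end{equation}
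for all $j$ and all $\eta\ge1$.

\subsection{Converse Part}

The Example is the channel of Lemma \ref{lem:nec} with $\mathbf S=(m,4m)$, $T=4m$ and $(c_1,c_2)=(0,2m)$. The choices $(j,\eta)=(1,2)$ and $(2,1)$ give
\begin{align*}
S_1'&\le\pi_1m+4m-T'+2,\\
S_2'&\le4m-\pi_1m+1 .
\end{align*}
Their sum is $S_1'+S_2'+T'\le8m+3$, which is \eqref{eq:ex}. Thus $\lambda\Ci\subseteq\Cr$ forces $\lambda\le\frac89+\frac1{3m}$. This proves the second statement of Theorem \ref{thm:main}.

For the upper bound in Theorem \ref{thm:curve} it suffices to treat $k=2$. Let $\delta=1-\tau$ and $\lambda=\lambda_2(\tau)$. For rational $C\in(0,1)$ take
\[
(c_1,c_2)=(0,C),\qquad\mathbf S=(C(1-C),1).
\]
In \eqref{eq:nec}, the choice $(j,\eta)=(2,1)$ gives $\pi_1(1-C)^2\le1-\lambda$. The choice $(1,1/C)$ gives $\lambda\le\pi_1+\delta/C^2$. Hence
\begin{equation}\label{eq:conv}
\lambda\le\frac{1-\lambda}{(1-C)^2}+\frac{\delta}{C^2}.
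\end{equation}
By continuity this holds for $C=1/(1+t)$. For this $C$, substituting \eqref{eq:param} shows that $\lambda^*(\tau)$ satisfies \eqref{eq:conv} with equality. The right side of \eqref{eq:conv} decreases in $\lambda$, so $\lambda\le\lambda^*(\tau)$.

\subsection{Direct Part}

Fix $(\mathbf S,T)\in\Ci$ and $0<\lambda\le\tau=1-\delta$. The case $T=0$ is trivial. Condition \eqref{eq:star} is homogeneous, so we may take $T=1$, and then $S_j\le1$. Define
\begin{align*}
F(\eta)&=\sum_i\pi_i(S_i-\eta c_i)^+,\\
d(\eta)&=\max_j(\lambda S_j-\eta c_j)-\delta(\eta-1).
\end{align*}
The function $d$ is convex and nonincreasing. By Lemma \ref{lem:suff}, $(\lambda\mathbf S,\tau T)\in\Cr$ if some nonnegative vector $\pi$ of mass \emph{at most} one gives $F\ge d$ on $[1,\infty)$. Any unused mass can be placed arbitrarily.

\subsubsection*{Selection of states}

Start with $\eta_0=1$. While $\eta_r<\infty$ and $d(\eta_r)>0$, let $j_r$ maximize $\lambda S_j-\eta_rc_j$, and put
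\[
\eta_{r+1}=S_{j_r}/c_{j_r}\quad(\infty\text{ if }c_{j_r}=0).
\]
The maximum is positive, so
\begin{equation}\label{eq:grow}
\eta_{r+1}>\eta_r/\lambda .
\end{equation}
The selected states are therefore distinct, and the process ends after selecting $j_0,\dots,j_{\ell-1}$, with $\ell\le k$.

\begin{lem}\label{lem:chain}
If $\pi$ is supported on $\{j_0,\dots,j_{\ell-1}\}$ and $F(\eta_r)\ge d(\eta_r)$ for all $r<\ell$, then $F\ge d$ on $[1,\infty)$.
\end{lem}

\begin{IEEEproof}
If $\eta_\ell<\infty$, then $F\ge0\ge d$ on $[\eta_\ell,\infty)$. If $\eta_\ell=\infty$, then on $[\eta_{\ell-1},\infty)$ the function $F$ is constant and $d$ is nonincreasing. On each bounded interval $[\eta_r,\eta_{r+1}]$, $F$ is affine, $d$ is convex, and $F\ge d$ at both ends.
\end{IEEEproof}

\subsubsection*{Construction of $\pi$}

Assume $\ell\ge1$, since otherwise $\pi=0$ works. For $r<\ell$ put $d_r=d(\eta_r)$ and
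\begin{equation}\label{eq:b}
b_r=S_{j_r}-\eta_rc_{j_r}=S_{j_r}\Big(1-\frac{\eta_r}{\eta_{r+1}}\Big)\le1-\frac1{\eta_{r+1}} .
\end{equation}
Each $b_r$ is positive. Let $q(r)$ maximize $b_q$ over $r\le q<\ell$, and let $W_r=1/b_{q(r)}$. Set $d_\ell=0$ and $W_{-1}=0$. Then $d_r$ is nonincreasing and $W_r$ is nondecreasing.

For each $r<\ell$, add the mass $W_r(d_r-d_{r+1})$ to state $j_{q(r)}$. If $s\le r$ then $\eta_s\le\eta_{q(r)}$, and so
\[
F(\eta_s)\ge\sum_{r=s}^{\ell-1}W_r(d_r-d_{r+1})\,b_{q(r)}=d_s .
\]
Thus Lemma \ref{lem:chain} applies. Summation by parts shows that the mass of $\pi$ is $\sum_{r<\ell}(W_r-W_{r-1})d_r$.

\subsubsection*{Analysis of the mass}

Now let $\tau$ and $\lambda=\lambda^*(\tau)$ be as in \eqref{eq:param}. Put
\[
\Lambda=(1+t)^3,\qquad E=t^3,\qquad N=\Lambda+E,
\]
so that $\lambda=\Lambda/N$ and $\delta=1/N$. With $G_r=N(W_r-W_{r-1})d_r$, we must show that $\sum_rG_r\le N$.

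Write $\theta_r=\eta_r-1$. Since $c_{j_r}=b_r/(\eta_{r+1}-\eta_r)$,
\[
Nd_r=b_r\Big(\Lambda-\frac{E\eta_r}{\eta_{r+1}-\eta_r}\Big)-\theta_r .
\]
The bracket is positive because $d_r>0$, and $b_r\le1/W_r$. Hence
\begin{equation}\label{eq:d}
Nd_r\le\frac1{W_r}\Big(\Lambda-\frac{E\eta_r}{\eta_{r+1}-\eta_r}\Big)-\theta_r .
\end{equation}
For $1\le r\le\ell$ define $A_r=W_{r-1}\theta_r$. This sequence is nondecreasing, and only $A_\ell$ can be infinite. By \eqref{eq:b},
\begin{equation}\label{eq:A}
W_{r-1}=1/b_{r-1}\ \Longrightarrow\ A_r\ge\eta_r>1 .
\end{equation}

Let $p=q(0)$. Then $W_0=\dots=W_p=1/b_p$, so $G_1=\dots=G_p=0$. Also $G_0\le\Lambda-E/(\eta_1-1)$ by \eqref{eq:d}. If $p=\ell-1$ we are done. Otherwise \eqref{eq:A} gives $A_{p+1}\ge\eta_{p+1}\ge\eta_1$, and therefore
\begin{equation}\label{eq:first}
G_0\le N-\frac{EA_{p+1}}{A_{p+1}-1}.
\end{equation}

Next let $p<r<\ell$. If $W_r=W_{r-1}$ then $G_r=0$. If $W_r>W_{r-1}$, then $W_{r-1}=1/b_{r-1}$, and \eqref{eq:A} gives $\eta_r/\theta_r\ge A_r/(A_r-1)$. In this case put
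\[
x=(W_r-W_{r-1})\theta_r,\qquad y=W_r(\eta_{r+1}-\eta_r).
\]
Then $A_r+x=W_r\theta_r$ and $A_r+x+y=A_{r+1}$, and
\[
\frac{\eta_r}{\eta_{r+1}-\eta_r}=\frac{\eta_r}{\theta_r}\cdot\frac{A_r+x}{y}.
\]
Multiplying \eqref{eq:d} by $W_r-W_{r-1}$ now yields
\begin{equation}\label{eq:step}
G_r\le x\Big(\frac{\Lambda}{A_r+x}-1\Big)-\frac xy\cdot\frac{EA_r}{A_r-1}.
\end{equation}

\begin{lem}\label{lem:pot}
Let $1\le t\le2$, and define
\[
\Phi(A)=\frac{t^3(1+t)^2}{A+t^2-1},\qquad\Phi(\infty)=0 .
\]
For $A>1$, $x>0$ and $0<y\le\infty$,
\begin{gather}
\Phi(A)\le\frac{EA}{A-1},\label{eq:pot1}\\
x\Big(\frac{\Lambda}{A+x}-1\Big)-\frac xy\,\Phi(A)\le\Phi(A)-\Phi(A+x+y).\label{eq:pot2}
\end{gather}
\end{lem}

The proof is given at the end of this subsection. Suppose $\tau\le34/35$, that is, $t\le2$. Then \eqref{eq:step}, \eqref{eq:pot1} and \eqref{eq:pot2} give
\[
G_r\le\Phi(A_r)-\Phi(A_{r+1}),\qquad p<r<\ell .
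\]
This also holds when $G_r=0$, because $\Phi$ is decreasing. Summing, and using \eqref{eq:first} and \eqref{eq:pot1},
\[
\sum_rG_r\le N-\frac{EA_{p+1}}{A_{p+1}-1}+\Phi(A_{p+1})\le N .
\]
Hence $\lambda_k(\tau)\ge\lambda^*(\tau)$ for every $k$. The case $t=1$ gives $\frac89\Ci\subseteq\Cr$. The inclusion $\Cr\subseteq\Ci$ is immediate from the definitions, so Theorem \ref{thm:main} is proved.

It remains to treat $k=2$ and arbitrary $t\ge1$. Here $\ell\le2$, and the only case left is $p=0$, $\ell=2$, $G_1>0$. Write $A=A_1$. By \eqref{eq:step} we have $A<\Lambda$ and
\[
G_1\le\Lambda+A-(A+x)-\frac{\Lambda A}{A+x}\le(\sqrt\Lambda-\sqrt A)^2 .
\]
H\"older's inequality with exponents $3/2$ and $3$ gives
\begin{align*}
1+t&=A^{\frac13}\Big(\frac1A\Big)^{\frac13}+\Big(\frac{EA}{A-1}\Big)^{\frac13}\Big(1-\frac1A\Big)^{\frac13}\\
&\le\Big(\sqrt A+\sqrt{\frac{EA}{A-1}}\Big)^{2/3}.
\end{align*}
Thus $G_1\le EA/(A-1)$, and $G_0+G_1\le N$ by \eqref{eq:first}. This completes the proof of Theorem \ref{thm:curve}.

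\emph{Proof of Lemma \ref{lem:pot}.} After clearing denominators, \eqref{eq:pot1} reads $(A-1-t)^2\ge0$.

For \eqref{eq:pot2}, put $B=A+x$ and $a=A+t^2-1$. We first prove that
\begin{equation}\label{eq:key}
\sqrt{ax}\,(B+t^2-1)\,\frac{\Lambda-B}{B}\le2t^3(1+t)^2 .
\end{equation}
We may assume $B<\Lambda$.

If $B\ge1+t$, use $2\sqrt{ax}\le a+x=B+t^2-1$ and the identity
\begin{multline*}
4t^3(1+t)^2B-(\Lambda-B)(B+t^2-1)^2\\
=\big(B-(1+t)^2\big)^2\big(B-(1+t)(t-1)^2\big).
\end{multline*}
The right side is nonnegative since $(t-1)^2\le1$.

If $B<1+t$, then $x<t\le t^2$, so
\[
t^2(B-1)-ax=(A-1)(t^2-x)\ge0 .
\]
Hence $\sqrt{ax}\le t\sqrt{B-1}\le tB/2$. The quadratic $(\Lambda-B)(B+t^2-1)$ has its maximum at $B=(1+t)(t^2+t+2)/2>1+t$. It is therefore at most its value at $B=1+t$, which is $t^2(1+t)^2(t+2)$. So the left side of \eqref{eq:key} is at most $t^3(1+t)^2(t+2)/2$, and $t\le2$ gives \eqref{eq:key}.

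Since $\Phi(A)=t^3(1+t)^2/a$, inequality \eqref{eq:key} is equivalent to
\[
x\Big(\frac\Lambda B-1\Big)\le\Phi(A)\,\frac{2\sqrt{ax}}{a+x}.
\]
By the Cauchy--Schwarz inequality,
\[
\frac a{a+x+y}\le\frac{(\sqrt a-\sqrt x)^2}{a+x}+\frac xy=1-\frac{2\sqrt{ax}}{a+x}+\frac xy .
\]
Multiply this by $\Phi(A)$. The left side becomes $\Phi(A+x+y)$, and adding the previous display gives \eqref{eq:pot2}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:end}}

\subsubsection*{Upper bounds}

For integers $u,v\ge2$ take
\[
S_i=u^{i-k},\qquad c_i=S_i\,v^{i-k-1},\qquad T=1 .
\]
Apply \eqref{eq:nec} with $\eta=v^{k-j}$. The terms with $i>j$ vanish, and $\eta c_j=S_j/v$. After dividing by $S_j$, we get for $\lambda=\lambda_k(1-\delta)$
\[
\lambda\le\frac1v+\sum_{i\le j}\pi_iu^{i-j}+\delta(uv)^{k-j}.
\]
Summing over $j$,
\begin{equation}\label{eq:many}
k\,\lambda_k(1-\delta)\le\frac kv+\frac u{u-1}+2\delta(uv)^{k-1}.
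\end{equation}
With $\delta=0$ and $u,v\to\infty$, this gives $\lambda_k(1)\le1/k$.

For $\delta\to0$, put $z=\ln(1/\delta)$ and choose
\[
u=\lceil\ln z\rceil,\qquad v=\lceil z\rceil,\qquad k=\lfloor z/\ln(uv)\rfloor .
\]
Then $k=(1+o(1))z/\ln z$ and $\delta(uv)^k\le1$. The right side of \eqref{eq:many} tends to $1$, so $\lambda_k(1-\delta)\le(1+o(1))(\ln z)/z$.

\subsubsection*{Lower bounds}

The uniform $\pi$ satisfies \eqref{eq:star} with $\mathbf S'=\mathbf S/k$ and $T'=T$, because $S_j/k-\eta c_j\le(S_j-\eta c_j)^+/k$. Thus $\lambda_k(1)\ge1/k$.

Now let $0<\delta\le1/2$, and let $\nu\ge2$ be the least integer with $\nu^\nu\delta\ge1$. Then $\nu=(1+o(1))z/\ln z$. Run the selection of Part C with $\lambda=1/\nu$. If $\ell>\nu$, then \eqref{eq:grow} gives $\eta_\nu\ge\nu^\nu$, and
\[
d(\eta_\nu)\le1/\nu-\delta(\nu^\nu-1)\le1/\nu-1/2\le0 .
\]
This contradicts the selection rule, so $\ell\le\nu$. Give each selected state the mass $1/\nu$. For $r<\ell$,
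\[
F(\eta_r)\ge\frac{S_{j_r}-\eta_rc_{j_r}}\nu\ge\lambda S_{j_r}-\eta_rc_{j_r}\ge d(\eta_r).
\]
By Lemmas \ref{lem:chain} and \ref{lem:suff}, $\lambda_k(1-\delta)\ge1/\nu$ for every $k$. This proves Theorem \ref{thm:end}.

\subsection{Proof of Lemma \ref{lem:cap}}

The argument is that of \cite{IS17}, with $k$ layers. The support lemma \cite[Appendix C]{EK}, applied to $U_1,\dots,U_k$ in turn, bounds their alphabets. The region \eqref{eq:cap} is therefore closed.

\subsubsection*{Converse}

Let $K_j=(M_{0,1},\dots,M_{0,j})$. Up to terms that are negligible after division by $n$, Fano's inequality gives
\begin{align*}
nS_j&\le I(K_j;Y_2^n)+nc_j,\\
n(T-S_j)&\le I(X^n;Y_1^n|K_j),\qquad nT\le I(X^n;Y_1^n).
\end{align*}
Put $U_{j,i}=(K_j,Y_1^{i-1},Y_{2,i+1}^n)$. The chain rule gives $I(K_j;Y_2^n)\le\sum_iI(U_{j,i};Y_{2,i})$ and $I(X^n;Y_1^n)\le\sum_iI(X_i;Y_{1,i})$. The Csisz\'ar sum identity, used as in \cite[Section IV.B]{IS17}, gives
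\begin{multline*}
I(K_j;Y_2^n)+I(X^n;Y_1^n|K_j)\\
\le\sum_i\big[I(U_{j,i};Y_{2,i})+I(X_i;Y_{1,i}|U_{j,i})\big].
\end{multline*}
Each $U_{j,i}$ is a function of $U_{j+1,i}$. Including a uniform time index in every $U_j$ yields \eqref{eq:cap}.

\subsubsection*{Achievability}

Let $U_0$ be constant and $c_0=0$. For $0\le j\le k$ put
\[
\hat S_j=\min\{T,\ I(U_j;Y_2)+c_j\}.
\]
This sequence is nondecreasing, and $\hat S_j\ge S_j$ for $j\ge1$. Concatenate the messages in order into one string of $nT$ bits. Generate a superposition codebook in which layer $U_j$ carries the bits between positions $n\hat S_{j-1}$ and $n\hat S_j$, and $X$ carries the rest. By \eqref{eq:cap2} and \eqref{eq:cap3},
\[
T-\hat S_j\le I(X;Y_1|U_j),\qquad0\le j\le k .
\]
After an arbitrarily small reduction of the rates, the packing lemma \cite{EK} shows that decoder 1 recovers the whole string.

Decoder 1 bins the index of layer $i$ at rate $c_i-c_{i-1}$. In state $j$ it sends the first $j$ bin indices. Since
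\[
\hat S_i-\hat S_{i-1}\le I(U_i;Y_2|U_{i-1})+c_i-c_{i-1},
\]
decoder 2 recovers layers $1,\dots,j$ successively, and these contain $M_{0,1},\dots,M_{0,j}$. Averaging the sum of the $k$ error probabilities over the random codebook gives one code that is good in all states.

\end{document}
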